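\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=3.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{subsection}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bk}{{\bm k}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bz}{{\bm 0}}

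\title[Weighted sums of Bernoulli random fields]{A short proof of
Giraudo's convergence rates for weighted sums of Bernoulli random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Giraudo's explicit Berry--Esseen bound for finite
weighted sums of a centered Bernoulli random field, under his assumptions
of a moment of order $p>2$, summable dependence coefficients and
nondegenerate variance. The Chen--Shao theorem, on which the original proof
rests, is replaced by a direct estimate of the characteristic function of a
sum of finite-range functions of independent variables. The only quoted
tools are the classical inequalities of Rosenthal, Efron--Stein and Esseen.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Goal of the paper}

For a real random variable $W$, write
\[
 \delta(W):=\sup_{t\in\R}\abs{\PP\{W\leq t\}-\Phi(t)},
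\]
where $\Phi$ is the standard normal distribution function. When $W$ has
variance one and is a sum of independent centered variables $Y_k$, the
Berry--Esseen theorem bounds $\delta(W)$ by a constant times
$\sum_k\E|Y_k|^q$, for $2<q\leq3$. This note concerns its extension to the
following dependent variables.

\begin{Definition}
A Bernoulli random field is a family
$X_\bk=f\pr{(\xi_{\bk-\bu})_{\bu\in\Z^d}}$, $\bk\in\Z^d$, where $d\geq1$,
the $\xi_\bu$ are i.i.d.\ and $f\colon\R^{\Z^d}\to\R$ is measurable.
\end{Definition}

Klicnarov\'a, Voln\'y and Wang \cite{KVW} proved a central limit theorem
for weighted sums of such fields, and Giraudo \cite[Theorem~1.6]{G} gave an
explicit rate. He truncates the range of dependence and controls the error
by a moment inequality. The normal approximation itself is imported from
Chen and Shao \cite[Theorem~2.6]{CS}, who use Stein's method and a
conditional concentration inequality. The shortest proof known to us of a
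bound of that type is the recent one of Janisch \cite{Ja}, with the
constant $250\,000$. It combines a smoothed Stein equation, a
combinatorial inequality for adjacent pairs, and an induction on the number
of summands.

Our aim is a simpler proof of Giraudo's theorem, with his constants and
with the normal approximation step included. The results of \cite{CS,Ja}
allow general local dependence, which is more than is needed here: a
truncated Bernoulli field is a finite-range function of \emph{independent}
variables. For a normalized sum $W$ of this kind, we integrate out the
variables on a translate of a sublattice. The Efron--Stein inequality shows
that some translate carries a fixed share of the variance. It follows that
$\E[Re^{\ii tW}]$ has Gaussian decay for every local function $R$, on the
whole range of $t$ required by Esseen's inequality. If $\varphi$ is the
characteristic function of $W$, then $\varphi'(t)+t\varphi(t)$ is a sum of
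such expectations, and one integration gives the result. The argument
needs no concentration inequality, no estimate on solutions of Stein's
equation and no induction. It does not recover the results of
\cite{CS,Ja} in their full generality.

The ingredients have a long history. The use of $\varphi'+t\varphi$ is due
to Tikhomirov \cite{T}, and the expansion over two nested neighborhoods is
standard in Stein's method; see \cite{BKR}, and \cite{ER} for its Fourier
form. Factorizing a characteristic function by conditioning is a device
used by Dobrushin and Tirozzi \cite{DT}, by G\"otze and Hipp \cite{GH83}
and, for Bernoulli sequences, by Jirak \cite{Ji}. Fields of functions of
independent variables were also studied by Heinrich \cite{H87,H90} and by
G\"otze and Hipp \cite{GH90}; we have not compared our argument with theirs
in detail. The truncation scheme and its martingale decomposition are taken
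from \cite{G}, which follows \cite{LXW}, and the splitting of a sum into
residue classes goes back at least to Hoeffding \cite{Ho}. Our contribution
is the short combination of these ideas in Subsection~\ref{sub:local}.

Subsection~\ref{sub:background} fixes the notation and states the three
tools. The results are in Subsection~\ref{sub:results}, and their proofs
in Section~\ref{sec:proofs}.

\subsection{Background}\label{sub:background}

Our notation is as follows.
\begin{enumerate}[label=(N.\arabic*)]
\item The norms of $\mathbb L^r$ and $\ell^r(\Z^d)$ are $\norm{\cdot}_r$
and $\norm{\cdot}_{\ell^r}$. The maximum norm on $\Z^d$ is
$\norm{\cdot}_\infty$, and $[x]$ is the integer part of $x$.
\item For a centered Bernoulli random field, set $X_\bk^{(-1)}:=0$ and, for
$j\geq0$,
\[
 X_\bk^{(j)}:=\E\left[X_\bk\mid\xi_\bu,\ \norm{\bu-\bk}_\infty\leq j\right],
 \qquad X_{\bk,j}:=X_\bk^{(j)}-X_\bk^{(j-1)}.
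\]
\item For $r\geq2$ and an integer $m\geq-1$, set
$\Theta_r(m):=\sum_{j>m}(2j+1)^{d(1-1/r)}\norm{X_{\bz,j}}_r$.
\end{enumerate}

We quote three classical inequalities.
\begin{enumerate}[label=(T.\arabic*)]
\item\label{T:R} \emph{Rosenthal's inequality} \cite{JSZ}. If $p\geq2$ and
$Y_1,\dots,Y_N\in\mathbb L^p$ are independent and centered, then
\[
 \Big\lVert\sum_kY_k\Big\rVert_p\leq\frac{15p}{\log p}
 \bigg(\Big(\sum_k\norm{Y_k}_2^2\Big)^{1/2}
 +\Big(\sum_k\norm{Y_k}_p^p\Big)^{1/p}\bigg).
\]
(It is used in \cite{G} with $14.5$ in place of $15$. The weaker form
suffices for us.)
\item\label{T:ES} \emph{The Efron--Stein inequality}
\cite[Theorem~3.1]{BLM}. Let $W\in\mathbb L^2$ be a function of finitely
many independent random vectors $\eta_\bu$, and let $W^\bu$ be obtained by
replacing $\eta_\bu$ with an independent copy. Then
$\operatorname{Var}(W)\leq\frac12\sum_\bu\E[(W-W^\bu)^2]$.
\item\label{T:E} \emph{Esseen's inequality} \cite[XVI.3, Lemma~2]{F}. If
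$W$ is centered with characteristic function $\varphi$, then for every $T>0$,
\[
 \delta(W)\leq\frac2\pi\int_0^T\big|\varphi(t)-e^{-t^2/2}\big|\frac{\dd t}t
 +\frac{24}{\pi\sqrt{2\pi}\,T}.
\]
\end{enumerate}

\subsection{Main results}\label{sub:results}

We begin with the moment inequality that controls the truncation.

\begin{Theorem}\label{thm:moment}
Let $(X_\bk)$ be a centered Bernoulli random field with
$X_\bz\in\mathbb L^p$, $p\geq2$. For every $a\in\ell^2(\Z^d)$ and every
integer $m\geq-1$,
\begin{align}
 \Big\lVert\sum_\bk a_\bk\big(X_\bk-X_\bk^{(m)}\big)\Big\rVert_p
 &\leq\frac{15p}{\log p}
 \big(\norm a_{\ell^2}\Theta_2(m)+\norm a_{\ell^p}\Theta_p(m)\big),
 \label{eq:momp}\\
 \Big\lVert\sum_\bk a_\bk\big(X_\bk-X_\bk^{(m)}\big)\Big\rVert_2
 &\leq\norm a_{\ell^2}\Theta_2(m).\label{eq:mom2}
\end{align}
Each series converges in the indicated norm when the right-hand side is
finite.
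\end{Theorem}

Since
\begin{equation}\label{eq:slack}
 15\,(2j+1)^\theta\leq\tfrac34\cdot14.5\,(4j+4)^\theta
 \qquad(j\geq0,\ \theta\geq1/2),
\end{equation}
the case $m=-1$ of \eqref{eq:momp} implies \cite[Theorem~1.4]{G}, which has
$14.5$ and $4j+4$ in place of $15$ and $2j+1$. The next statement is our
substitute for the Chen--Shao theorem.

\begin{Theorem}\label{thm:local}
Let $2<q\leq3$ and let $(\eta_\bu)_{\bu\in\Z^d}$ be independent random
vectors. For $\bv\in\Z^d$, let $Y_\bv\in\mathbb L^q$ be a centered function
of $(\eta_\bu)_{\bu\in\bv+\{0,1\}^d}$. Suppose that all but finitely many
$Y_\bv$ vanish and that $W:=\sum_\bv Y_\bv$ has variance one. Then
\[
 \delta(W)\leq40\cdot9^{(q-1)d}\sum_\bv\E|Y_\bv|^q.
\]
\end{Theorem}

We turn to weighted sums. For $n\geq1$, let
$b_n=(b_{n,\bk})_{\bk\in\Z^d}$ be a nonzero, finitely supported real
family. Fix $\sigma>0$ and put
\[
 S_n:=\sum_\bk b_{n,\bk}X_\bk,\quad B_n:=\norm{b_n}_{\ell^2},\quad
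 \Delta_n:=\delta\pr{\frac{S_n}{\sigma B_n}},\quad
 \varepsilon_n:=\frac{\norm{S_n}_2^2}{B_n^2}-\sigma^2.
\]
In \cite{G}, $\sigma^2=\sum_\bk\E[X_\bz X_\bk]$, but any positive value is
allowed below.

\begin{Theorem}\label{thm:main}
Let $p>2$ and $q:=\min\{p,3\}$. Let $(X_\bk)$ be a centered Bernoulli random
field with $X_\bz\in\mathbb L^p$, and let $\alpha,\beta>0$ be such that
\[
 C_2(\alpha):=\sum_{j\geq0}(j+1)^{d/2+\alpha}\norm{X_{\bz,j}}_2,\qquad
 C_p(\beta):=\sum_{j\geq0}(j+1)^{d(1-1/p)+\beta}\norm{X_{\bz,j}}_p
\]
are finite. For every $n$ satisfying
\begin{equation}\label{eq:var}
 \sigma^2+\varepsilon_n\geq\sigma^2/4
\end{equation}
and every integer $m\geq1$,
\begin{equation}\label{eq:main}
 \Delta_n\leq135\,(18m)^{(q-1)d}
 \pr{\frac{2\norm{X_\bz}_q\norm{b_n}_{\ell^q}}{\sigma B_n}}^q
 +\frac{2|\varepsilon_n|}{\sigma^2\sqrt{2\pi e}}+\rho^{\frac p{p+1}},
\end{equation}
where
\[
 \rho:=\frac{14.5p}{\sigma\log p}\pr{4^{d/2}m^{-\alpha}C_2(\alpha)
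 +\frac{\norm{b_n}_{\ell^p}}{B_n}4^{d(1-1/p)}m^{-\beta}C_p(\beta)}.
\]
\end{Theorem}

Taking $m$ close to $B_n^\gamma$ gives Giraudo's theorem.

\begin{Corollary}\label{cor:G}
Let the field be as in Theorem~\ref{thm:main} and let $\gamma>0$. For every
$n$ satisfying \eqref{eq:var},
\begin{multline}\label{eq:G}
 \Delta_n\leq150\big(29([B_n]+21)^\gamma+21\big)^{(q-1)d}
 \pr{\frac{2\norm{X_\bz}_q\norm{b_n}_{\ell^q}}{\sigma B_n}}^q
 +\frac{2|\varepsilon_n|}{\sigma^2\sqrt{2\pi e}}\\
 +\pr{\frac{14.5p}{\sigma\log p}4^{d/2}B_n^{-\gamma\alpha}
 C_2(\alpha)}^{\frac p{p+1}}
 +\pr{\frac{\norm{b_n}_{\ell^p}}{B_n}\frac{14.5p}{\sigma\log p}
 4^{d(1-1/p)}B_n^{-\gamma\beta}C_p(\beta)}^{\frac p{p+1}}.
\end{multline}
If $\inf_nB_n>0$, there is a constant $\kappa$ such that for all $n\geq1$,
\begin{equation}\label{eq:kappa}
 \Delta_n\leq\kappa\pr{B_n^{\gamma(q-1)d-q}\norm{b_n}_{\ell^q}^q
 +|\varepsilon_n|+B_n^{-\gamma\alpha\frac p{p+1}}
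 +\norm{b_n}_{\ell^p}^{\frac p{p+1}}B_n^{-\frac p{p+1}(\gamma\beta+1)}}.
\end{equation}
\end{Corollary}

\begin{Remark}
The corollary contains both assertions of \cite[Theorem~1.6]{G}. That
theorem assumes $B_n\to\infty$, which gives $\inf_nB_n>0$. It is stated for
$n\geq n_0$, a range on which
\[
 \sqrt{\sigma^2+\varepsilon_n}
 -29(\log2)^{-1}C_2(\alpha)[B_n]^{-\gamma\alpha}\geq\sigma/2,
\]
so that \eqref{eq:var} holds. Its explicit bound is the right-hand side of
\eqref{eq:G} plus a positive multiple of
$B_n^{-\gamma\alpha}C_2(\alpha)^2$. We need neither this term nor the
asymptotic shift invariance of the weights assumed there.

The displayed definition of $\varepsilon_n$ in the arXiv text of \cite{G}
is misprinted: read literally, it is infinite for finitely supported
weights. Our $\varepsilon_n$ is the quantity used in the proof there. When
$\sigma^2$ is the sum of an absolutely convergent covariance series,
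\[
 \varepsilon_n=\sum_\bu\E[X_\bz X_\bu]
 \Big(B_n^{-2}\sum_\bk b_{n,\bk}b_{n,\bk+\bu}-1\Big),
\]
and \eqref{eq:kappa} holds a fortiori if each term of the sum over $\bu$ is
replaced by its absolute value.
\end{Remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:moment}}

First let $a$ be finitely supported, and fix $j\geq0$. Let $\Gamma$ be one
of the $(2j+1)^d$ residue classes modulo $(2j+1)\Z^d$. The cubes of radius
$j$ centered at the points of $\Gamma$ are disjoint, so the $X_{\bk,j}$,
$\bk\in\Gamma$, are independent copies of the centered variable
$X_{\bz,j}$. By \ref{T:R},
\[
 \Big\lVert\sum_{\bk\in\Gamma}a_\bk X_{\bk,j}\Big\rVert_p
 \leq\frac{15p}{\log p}\pr{\norm{a\mathbf1_\Gamma}_{\ell^2}\norm{X_{\bz,j}}_2
 +\norm{a\mathbf1_\Gamma}_{\ell^p}\norm{X_{\bz,j}}_p},
\]
while the $\mathbb L^2$ norm of this sum equals
$\norm{a\mathbf1_\Gamma}_{\ell^2}\norm{X_{\bz,j}}_2$. Sum over $\Gamma$,
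using H\"older's inequality in the form
$\sum_\Gamma\norm{a\mathbf1_\Gamma}_{\ell^r}
\leq(2j+1)^{d(1-1/r)}\norm a_{\ell^r}$. Then sum over $j>m$. This proves
both bounds, because $X_\bk-X_\bk^{(m)}=\sum_{j>m}X_{\bk,j}$ in
$\mathbb L^p$ by martingale convergence. For general $a\in\ell^2$ and a
finite right-hand side, the same bounds show that the partial sums are
Cauchy, and we pass to the limit.\qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{sub:local}

Put
\[
 L:=\sum_\bv\E|Y_\bv|^q,\qquad\Lambda:=9^{(q-1)d}L,\qquad
 T:=\frac1{8\Lambda},\qquad\varphi(t):=\E e^{\ii tW}.
\]
We must show that $\delta(W)\leq40\Lambda$, so we may assume $T\geq1$. In
the first two steps, $t\in[0,T]$ is fixed.

\medskip\noindent\emph{Step 1: decay against local functions.}
We claim that for every $\bv$ and every integrable complex function $R$ of
$(\eta_\bu)_{\bu\in\bv+\{-2,\dots,3\}^d}$,
\begin{equation}\label{eq:decay}
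 \abs{\E[Re^{\ii tW}]}\leq\E|R|\,\exp\pr{\frac12-\frac{t^2}{4\cdot8^d}}.
\end{equation}

Let $G_\bu:=\sum_{\bw\in\bu-\{0,1\}^d}Y_\bw$ be the sum of the terms that
involve $\eta_\bu$. Let $\psi_\bu:=|\E_\bu e^{\ii tG_\bu}|$, where $\E_\bu$
integrates over $\eta_\bu$ alone. Both depend only on the variables indexed
by $Q_\bu:=\bu+\{-1,0,1\}^d$. Given all the variables except $\eta_\bu$,
the increment $D_\bu:=W-W^\bu$ of \ref{T:ES} is the difference of two
independent copies of $G_\bu$. Hence
\[
 x_\bu:=1-\E\psi_\bu^2=\E[1-\cos(tD_\bu)]\in[0,1],\qquad
 \sum_\bu\E|D_\bu|^q\leq2^q2^{dq}L\leq8\Lambda.
\]
We have $1-\cos y\geq(y^2-|y|^q)/2$, by Taylor's formula if $|y|\leq1$ and
trivially otherwise. By \ref{T:ES} and $t^{q-2}\leq T$,
\[
 \sum_\bu x_\bu\geq t^2-4\Lambda t^q\geq t^2/2.
\]
Some residue class modulo $8\Z^d$ therefore contributes at least
$t^2/(2\cdot8^d)$ to this sum. Remove from that class its unique point in
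$\bv+\{-3,\dots,4\}^d$, as well as the points where $x_\bu=0$. We are left
with a finite set $J$ such that
$\sum_{\bu\in J}x_\bu\geq t^2/(2\cdot8^d)-1$, and such that the cubes
$Q_\bu$, $\bu\in J$, and $\bv+\{-2,\dots,3\}^d$ are pairwise disjoint.

In the product
\[
 Re^{\ii tW}=R\,e^{\ii t(W-\sum_{\bu\in J}G_\bu)}
 \prod_{\bu\in J}e^{\ii tG_\bu},
\]
each $\eta_\bu$ with $\bu\in J$ occurs only in the factor $e^{\ii tG_\bu}$.
Integrating these variables first, and then using the disjointness of the
cubes, we get
\[
 \abs{\E[Re^{\ii tW}]}\leq\E\Big[|R|\prod_{\bu\in J}\psi_\bu\Big]
 =\E|R|\prod_{\bu\in J}\E\psi_\bu.
\]
Since $\E\psi_\bu\leq(1-x_\bu)^{1/2}\leq e^{-x_\bu/2}$, this proves
\eqref{eq:decay}.

\medskip\noindent\emph{Step 2: the differential equation.}
Let $U_\bv$ and $V_\bv$ be the sums of the $Y_\bw$ over
$\norm{\bw-\bv}_\infty\leq1$ and $\norm{\bw-\bv}_\infty\leq2$, respectively.
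Set $H_\bv:=Y_\bv U_\bv-\E[Y_\bv U_\bv]$ and
\[
 R_\bv:=\ii Y_\bv\pr{1-e^{-\ii tU_\bv}-\ii tU_\bv}
 -tH_\bv\pr{1-e^{-\ii tV_\bv}}.
\]
The centered variables $Y_\bv$ and $H_\bv$ are independent of $W-U_\bv$ and
$W-V_\bv$, respectively. Consequently,
\[
 \E[R_\bv e^{\ii tW}]
 =\E[(\ii Y_\bv+tY_\bv U_\bv-tH_\bv)e^{\ii tW}]
 =\ii\E[Y_\bv e^{\ii tW}]+t\,\E[Y_\bv U_\bv]\varphi(t).
\]
As $\sum_\bv\E[Y_\bv U_\bv]=\E W^2=1$, summation gives
\[
 g(t):=\varphi'(t)+t\varphi(t)=\sum_\bv\E[R_\bv e^{\ii tW}].
\]
Now $|1-e^{-\ii y}|\leq\min\{2,|y|\}\leq2|y|^{q-2}$, and integration gives
$|1-e^{-\ii y}-\ii y|\leq2|y|^{q-1}$. On the product of the probability
space with counting measure on $\Z^d$, the families $Y$, $U$, $V$ have
$\mathbb L^q$ norms at most $L^{1/q}$, $3^dL^{1/q}$, $5^dL^{1/q}$, and $H$
has $\mathbb L^{q/2}$ norm at most $2\cdot3^dL^{2/q}$. By H\"older's
inequality,
\begin{align*}
 \sum_\bv\E|R_\bv|
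 &\leq2t^{q-1}\sum_\bv\E\left[|Y_\bv||U_\bv|^{q-1}
 +|H_\bv||V_\bv|^{q-2}\right]\\
 &\leq2t^{q-1}\big(3^{(q-1)d}+2\cdot3^d5^{(q-2)d}\big)L
 \leq6\cdot3^{-d}\Lambda t^{q-1}.
\end{align*}
Each $R_\bv$ depends only on the variables indexed by
$\bv+\{-2,\dots,3\}^d$, so \eqref{eq:decay} applies. Since $6\sqrt e<10$,
\begin{equation}\label{eq:g}
 |g(t)|\leq10\cdot3^{-d}\Lambda\,t^{q-1}e^{-t^2/(4\cdot8^d)},
 \qquad0\leq t\leq T.
\end{equation}

\medskip\noindent\emph{Step 3: integration.}
By the definition of $g$,
$\varphi(t)-e^{-t^2/2}=\int_0^te^{(s^2-t^2)/2}g(s)\dd s$. For $s>0$,
\[
 \int_s^\infty e^{(s^2-t^2)/2}\frac{\dd t}t
 \leq\min\big\{\sqrt{\pi/2}\,s^{-1},\,s^{-2}\big\}
 \leq\sqrt{\pi/2}\,s^{1-q}.
\]
The first bound in the minimum uses $t^2-s^2\geq(t-s)^2$, and the second
uses $1/t\leq t/s^2$. Thus \ref{T:E}, Fubini's theorem and \eqref{eq:g}
yield
\[
 \delta(W)\leq\sqrt{\frac2\pi}\,\frac{10\Lambda}{3^d}
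 \int_0^\infty e^{-s^2/(4\cdot8^d)}\dd s+\frac{192\Lambda}{\pi\sqrt{2\pi}}
 \leq10\sqrt2\pr{\frac89}^{d/2}\Lambda+25\Lambda.
\]
This is at most $40\Lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition \eqref{eq:var} forces $\norm{X_\bz}_2>0$, hence $\rho>0$. We may
assume $\rho\leq1$. Put
\[
 a:=\frac{b_n}{\sigma B_n},\quad Z:=\sum_\bk a_\bk X_\bk,\quad
 W:=\sum_\bk a_\bk X_\bk^{(m)},\quad\tau:=\norm Z_2,\quad s:=\norm W_2.
\]
Then $\Delta_n=\delta(Z)$ and $\tau^2=1+\varepsilon_n/\sigma^2\geq1/4$.
Theorem~\ref{thm:moment}, together with \eqref{eq:slack} and
$p/\log p\geq e$, gives
\begin{equation}\label{eq:rest}
 \norm{Z-W}_p\leq\frac34\rho,\qquad
 |s-\tau|\leq\norm{Z-W}_2\leq\frac{2^{d/2}m^{-\alpha}C_2(\alpha)}\sigma
 \leq\frac\rho{14.5\,e\sqrt2}\leq\frac\rho{50}.
\end{equation}
In particular, $s\geq1/3$.

Group the variables into cubes of side $2m$:
\[
 \eta_\bv:=(\xi_\bu)_{\bu\in2m\bv+\{-m,\dots,m-1\}^d},\qquad
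 Y_\bv:=\frac1s\sum_{\bk\in2m\bv+\{0,\dots,2m-1\}^d}a_\bk X_\bk^{(m)}.
\]
These satisfy the assumptions of Theorem~\ref{thm:local}, with sum $W/s$.
By Jensen's inequality,
$\sum_\bv\E|Y_\bv|^q\leq
s^{-q}(2m)^{(q-1)d}\norm a_{\ell^q}^q\norm{X_\bz}_q^q$.
Since $40s^{-q}\leq40\cdot3^q\leq135\cdot2^q$, we obtain
\begin{equation}\label{eq:first}
 \delta(W/s)\leq135\,(18m)^{(q-1)d}
 \big(2\norm a_{\ell^q}\norm{X_\bz}_q\big)^q.
\end{equation}

It remains to pass from $W/s$ to $Z$. Since
$\sup_x|x\Phi'(x)|=(2\pi e)^{-1/2}$, we have
$|\Phi(t/s)-\Phi(t)|\leq\abs{\log s}/\sqrt{2\pi e}$. Moreover, for
$\lambda>0$, the probability $\PP\{Z\leq t\}$ lies between
$\PP\{W\leq t-\lambda\}$ and $\PP\{W\leq t+\lambda\}$, up to an error of at
most $\PP\{|Z-W|>\lambda\}$. Therefore
\[
 \delta(Z)\leq\delta(W/s)+\frac{\abs{\log s}}{\sqrt{2\pi e}}
 +\frac\lambda{\sqrt{2\pi}}+\frac{\norm{Z-W}_p^p}{\lambda^p}.
\]
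Take $\lambda:=\rho^{p/(p+1)}\geq\rho$. By \eqref{eq:rest}, the last term is
at most $(3/4)^p\lambda\leq9\lambda/16$. As $\tau^2\geq1/4$ and $s\geq1/3$,
the mean value theorem gives
\[
 \abs{\log s}\leq\tfrac12\abs{\log\tau^2}+3|s-\tau|
 \leq2|\varepsilon_n|/\sigma^2+3\lambda/50.
\]
Altogether,
\[
 \delta(Z)\leq\delta(W/s)+\frac{2|\varepsilon_n|}{\sigma^2\sqrt{2\pi e}}
 +\pr{\frac3{50\sqrt{2\pi e}}+\frac1{\sqrt{2\pi}}+\frac9{16}}\lambda.
\]
The coefficient of $\lambda$ is less than $0.02+0.40+0.57<1$, so
\eqref{eq:first} gives \eqref{eq:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:G}]
Apply Theorem~\ref{thm:main} with $m:=[B_n^\gamma]+1$. Then
$m\geq B_n^\gamma$ and $18m\leq29([B_n]+21)^\gamma+21$, so \eqref{eq:G}
follows from the subadditivity of $x\mapsto x^{p/(p+1)}$. If
$\inf_nB_n>0$, then $29([B_n]+21)^\gamma+21$ is at most a constant times
$B_n^\gamma$, which gives \eqref{eq:kappa} whenever \eqref{eq:var} holds.
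When \eqref{eq:var} fails, $\Delta_n\leq1\leq4|\varepsilon_n|/(3\sigma^2)$.
\end{proof}

\end{document}
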